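# Controlled and Natural Direct Effects in Summary Causal Graphs from Temporally Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of non-parametric direct effects from a summary causal graph when the system evolves in continuous time and only its averages over consecutive windows are recorded. Such aggregation is known to create spurious edges and instantaneous feedback. We prove that, for finite-state systems, it nevertheless loses no information: whatever the window length, the law of the averages determines the law of the continuous-time process. Hidden states are allowed in any finite number, and neither stationarity nor genericity is assumed. We then give necessary and sufficient graphical conditions for identifying average controlled direct, natural direct, indirect and total effects from the averages, in graphs with arbitrary cycles and hidden confounding. The conditions exclude no directed cycle. Finally, we show that on bounded model classes every identifiable effect can be estimated at the parametric rate from finitely many moments of the averages.

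## 1 Introduction

Many questions in public health concern the part of an effect that bypasses known intermediate variables. Outside linear models, this part is measured by the controlled or the natural direct effect (Robins and Greenland, 1992; Pearl, 2001). In dynamic systems, the available knowledge is often just a summary causal graph (SCG), which says which series influence which, omits the lags, and may be cyclic.

Ferreira and Assaad (2024a) gave sufficient conditions for identifying both effects from an SCG. Apart from self-loops, their conditions forbid cycles through the outcome and, for the natural effect, through the treatment. The obstacle is that an instantaneous relation on a cycle cannot be oriented. They ask for necessary and sufficient conditions under hidden confounding, and for extensions to mediator-based, indirect and path-specific effects.

Their real world example points to an earlier difficulty. It notes that whether a relation is instantaneous depends on how often the data are collected. But if a relation looks instantaneous because the records are coarse, then the recorded variables do not in general obey a structural model with the given SCG. Conditioning on the yearly average of a mediator does not block the pathways through it, and two yearly averages can influence each other. An adjustment formula can then fail even when the SCG is acyclic. What one wants to know is whether the direct effects of the underlying system are determined by the coarse records.

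We answer this question for finite-valued series with finite hidden state, recorded through window averages.

1. The law of the averages always determines the continuous-time law (Theorem 6), with a Lipschitz bound in terms of finitely many moments (Theorem 7). The same statement is false for snapshots.
2. Two conditions on the bidirected components of the SCG characterize identifiability for a family of effects that includes the controlled and natural direct effects (Theorems 9–11).
3. On bounded model classes, identifiable effects can be estimated at rate $N^{-1/2}$ from the averages of $N$ subjects (Corollary 12).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats aggregation. Sections 5 and 6 treat controlled and natural effects, Section 7 gives an example, and Section 8 concludes. Proofs are in the appendix.

## 2 Related works

For SCGs in discrete time, identification has been studied for total effects (Assaad et al., 2024; Assaad, 2024), linear direct effects (Ferreira and Assaad, 2024b) and non-parametric direct effects (Ferreira and Assaad, 2024a). These works assume that every time step of the causal model is recorded. In continuous time, the role of the SCG is played by continuous-time Bayesian networks and local independence graphs (Nodelman et al., 2002; Didelez, 2008). Røysland et al. (2022) give sufficient identification criteria under continuous observation.

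Coarse records distort causal structure (Breitung and Swanson, 2002; Aalen et al., 2016; Fan et al., 2024), and snapshots need not determine the rates of a Markov chain (Speakman, 1967; Singer and Spilerman, 1976). Positive results cover aggregated linear non-Gaussian autoregressions (Gong et al., 2017), linear processes with temporally incomplete observations (Reiter, 2026), and acyclic diffusions in equilibrium (Schwank and Drton, 2026). Kilic et al. (2021) fit jump processes to time-integrated signals and recover fast rates empirically. We know of no earlier theorem showing that averages determine the law of an arbitrary finite-state hidden Markov process.

We use several classical ideas. Comparing hidden Markov models through invariant subspaces goes back to Blackwell and Koopmans (1957); see also Tzeng (1992) and Rydén (1996). Our graphical conditions are cyclic, continuous-time counterparts of the criterion of Tian and Pearl (2002) and of the recanting district criterion of Shpitser (2013). Our effects are edge interventions (Shpitser and Tchetgen Tchetgen, 2016; see also Didelez, 2019), and our counterexamples adapt the parity constructions of Shpitser and Pearl (2006).

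## 3 Preliminaries

An SCG $\mathcal G$ has one vertex per observed series, directed edges, and bidirected edges for hidden confounding. Self-loops of both kinds are always allowed and are not drawn, so a series is not counted among its own parents or children. We write $Pa(V)$ for the parents of $V$, and $An(Y)$ for the ancestors of the outcome $Y$, including $Y$. A *district* is a connected component, for the bidirected edges, of the subgraph induced by $An(Y)$. The district of $V$ is $Dis(V)$.

**Definition 1 (Continuous-time dynamic causal model).** A model compatible with $\mathcal G$ is specified as follows.

1. There are finitely many independent hidden Markov chains, each time-homogeneous with finitely many states. Each is attached to a set of series that are pairwise joined by bidirected edges.
2. The state of a series $V$ consists of its value, in a finite subset of $\mathbb R$, and an unobserved memory, in a finite set. The jump rates of this state are arbitrary functions of the state itself, the current values of $Pa(V)$, and the current states of the attached hidden chains.
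3. When a parent of $V$ changes value, the memory of $V$ is updated at once, as a function of the memory and of that change. The value of $V$ does not change at that instant.
4. At time $0$, the states of the series are independent given the hidden chains. Each has a law that depends only on the initial states of its attached chains.

Memories can encode past events and random delays. The sizes of the memories and of the hidden chains are unknown.

Let $\mathbf V_u\in\mathbb R^d$ be the vector of values at time $u$. It is a *finite-state process*: $\mathbf V_u=f(S_u)$, where $S$ is a Markov chain on finitely many states, with initial law $\pi$ and generator $Q$. Let $\Pi_v$ be the diagonal projector onto the states with output $v$, and put $Q_v=\Pi_vQ\Pi_v$. A path $w$ on $[0,u]$ with successive values $v_0,\dots,v_k$ and jump times $t_1<\dots<t_k$ has density

$$p_u(w)=\pi\,\Pi_{v_0}e^{t_1Q_{v_0}}\;Q\,\Pi_{v_1}e^{(t_2-t_1)Q_{v_1}}\cdots Q\,\Pi_{v_k}e^{(u-t_k)Q_{v_k}}\,\mathbf 1. \tag{1}$$

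Integrals $dw$ sum over $k$ and the values, and integrate over the jump times. Since (1) is continuous in the jump times, it is determined by the law of $\mathbf V$.

**Assumption 2 (Positivity).** We have $p_u(w)>0$ for every path that changes one series at a time and whose initial value has positive probability.

Fix times $0<s<t$, with lag $\gamma=t-s$. Fix a set of treatments $\mathbb T\subseteq An(Y)\setminus\{Y\}$ and a treatment $X\in\mathbb T$. Let $\mathbb A$ be the set of series with a directed path to $Y$ that contains no treatment, including $Y$ itself.

**Definition 3 (Average effects).** Let $x\ne x'$ be values of $X$, let $\mathbf z$ be values of the other treatments, and let $\mathbb B$ be a nonempty set of children of $X$ in $\mathbb A$.

In the *reference regime*, the system runs undisturbed until $s$. From then on, the children of the treatments receive $x$ and $\mathbf z$ in place of the treatments' own values. Any resulting changes at time $s$ update the memories, in a fixed order of the treatments. The *active regime* is the same, except that the members of $\mathbb B$ receive $x'$ instead of $x$. The effect is

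$$\psi(\mathbb T,\mathbb B)=E_{\rm active}(Y_t)-E_{\rm reference}(Y_t).$$

For $X\in Pa(Y)$, the *average controlled direct effect* and the *average natural direct effect* are

$$CDE=\psi(Pa(Y),\{Y\}),\qquad NDE=\psi(\{X\},\{Y\}).$$

The $NDE$ collects the pathways whose first edge is $X\to Y$. If every cycle through $Y$ contains $X$, the other parents of $Y$ follow the paths they would have followed under $x$, as in Pearl's definition. Otherwise they also respond to the change in $Y$.

With $\mathbb T=\{X\}$, other choices of $\mathbb B$ give the total effect, the natural indirect effect, and every path-specific effect determined by its first edge. Taking $\mathbb T$ to be $X$ together with some mediators gives mediator-based controlled effects.

**Definition 4 (Identifiability from averages).** For a known $\Delta>0$, the *window averages* are

$$\bar{\mathbf V}_m=\frac1\Delta\int_{(m-1)\Delta}^{m\Delta}\mathbf V_u\,du,\qquad m=1,2,\dots$$

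An effect is *identifiable from averages* if it takes the same value in any two models that are compatible with $\mathcal G$, satisfy Assumption 2, and give the same law to $(\bar{\mathbf V}_m)_{m\geq1}$. The value sets may be any finite sets containing the assigned values.

The times $s$ and $t$ need not be aligned with the windows, and $\gamma$ may be much smaller than $\Delta$.

## 4 Identifying the Continuous-Time Law from Averages

We begin with what goes wrong for snapshots. Take $X\rightleftarrows Y$ with values $\pm1$ and a uniform initial law. In state $(x,y)$, let $X$ flip at rate $(a+bxy)/2$ and $Y$ at rate $(a-bxy)/2$, where $a>2\pi/\Delta$. The following is an instance of classical aliasing.

**Proposition 5.** The models with $b=0$ and $b=2\pi/\Delta$ give the same law to $(\mathbf V_{m\Delta})_{m\ge0}$. Their direct effects differ, since $CDE=NDE=b(x'-x)(1-e^{-a\gamma})/a$.

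Averages might seem worse than snapshots, because they also destroy the Markov property. In fact they separate every pair of distinct processes.

**Theorem 6.** Let $\mathbf V$ and $\mathbf V'$ be finite-state processes in $\mathbb R^d$, with $n$ and $n'$ states, and let $\Delta>0$. If their first $n+n'-1$ window averages have the same joint law, then $(\mathbf V_u)_{u\ge0}$ and $(\mathbf V'_u)_{u\ge0}$ have the same law.

Nothing is assumed about the initial laws, the generators or the output maps. The proof studies the algebra generated by the moment matrices of one window. Windows during which the output stays constant place the projectors $\Pi_v$ in this algebra. A commutation identity then shows that the algebra is stable under commutators with $Q$. This avoids taking a matrix logarithm, which is the source of aliasing.

The theorem has a quantitative form. A *mixed moment* is the expectation of a monomial in the coordinates of finitely many window averages.

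**Theorem 7.** Fix $\Delta$, $n$, $\Lambda$ and a finite set of output values. There are a finite list of mixed moments and a constant $C$ with the following property. Take two finite-state processes with outputs in this set, at most $n$ states and exit rates at most $\Lambda$. If their listed moments differ by at most $\delta$, then every path $w$ on $[0,u]$ with $k$ jumps satisfies

$$|p_u(w)-p'_u(w)|\le C^{k+1}e^{Cu}\,\delta .$$

In particular, on any bounded time interval their laws are within $O(\delta)$ in total variation.

Only moments are used, so exact averages are not needed. It suffices to observe them with independent additive noise of known moments. For nonnegative series, it also suffices to observe conditionally independent Poisson counts with means $\Delta\bar{\mathbf V}_m$, whose factorial moments give the mixed moments.

## 5 Identifying Controlled Direct Effects in SCGs

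The ancestors of $Y$ form a model of their own, and from now on $p$ denotes their path density. Let $w$ be a path before time $u$, and let $w+e$ be its extension by a jump $e$ of one series at time $u$. The *observed intensity* of this jump is

$$\lambda_e(u;w)=p_u(w+e)/p_u(w).$$

By Theorem 6, these intensities are determined by the law of the averages. For a district $\mathbb D$, define

$$q^{\mathbb D}_t(w)=P(\mathbf V_0^{\mathbb D}=v_0^{\mathbb D})\prod_{(u,e)}\lambda_e(u;w)\;\exp\Big(-\int_0^t\sum_{e\text{ in }\mathbb D}\lambda_e(u;w)\,du\Big). \tag{2}$$

The product runs over the jumps that the series of $\mathbb D$ make in $w$, and the sum over the jumps they could make.

**Lemma 8.** Under Assumption 2, $p_t=\prod_{\mathbb D}q_t^{\mathbb D}$. Moreover, $q^{\mathbb D}_t(w)$ is the density of the $\mathbb D$-part of $w$ when the series outside $\mathbb D$ are forced to follow $w$. This extends by continuity to simultaneous forced jumps, taken in their fixed order.

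Cycles cause no difficulty here, because two series never change value at the same instant. The remaining obstacle is that a parent of $Y$ cannot be separated from $Y$ when the two share a district.

**Theorem 9.** Let $X\in Pa(Y)$. For any $\Delta>0$ and $0<s<t$, the $CDE$ is identifiable from averages if and only if

$$Pa(Y)\cap Dis(Y)=\emptyset .$$

In that case, with $\mathbb D=Dis(Y)$, the mean of $Y_t$ in each regime is

$$\int p_s(w)\int y_t(w')\,\frac{q_t^{\mathbb D}(w,w')}{q_s^{\mathbb D}(w)}\,dw'\,dw .$$

Here $w$ is a path on $[0,s]$ and $w'$ continues the series of $\mathbb D$ on $(s,t]$. After $s$, the parents of $Y$ take their assigned values and all remaining series are frozen.

Thus $Y$ may lie on cycles, and it may be confounded with ancestors that are not its parents.

## 6 Identifying Natural Direct Effects in SCGs

For the natural effect only $X$ is set, but it sends different values to different children. Two children in one district are never observed responding to different histories of $X$, and this creates a second obstacle.

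**Theorem 10.** Let $X\in Pa(Y)$, and let $\mathbb M$ be the set of children of $X$, other than $Y$, that have a directed path to $Y$ avoiding $X$. For any $\Delta>0$ and $0<s<t$, the $NDE$ is identifiable from averages if and only if

$$Dis(X)\cap(\mathbb M\cup\{Y\})=\emptyset\qquad\text{and}\qquad Dis(Y)\cap\mathbb M=\emptyset .$$

The table applies both theorems to the graphs in Figures 1–4 of Ferreira and Assaad (2024a). Each consists of $X\to W\to Y$, $X\to Y$ and one more edge. The middle column concerns their discrete-time effects with every time step recorded.

| Additional edge | Covered by their conditions | Identifiable from averages |
|---|---|---|
| $Y\to W$ | neither | both |
| $W\leftrightarrow Y$ | neither | neither |
| $W\to X$ | controlled only | both |
| $X\leftrightarrow W$ | controlled only | controlled only |

The natural effect can also be identifiable when the controlled effect is not, as in $X\to Y\leftarrow W$ with $W\leftrightarrow Y$. Both theorems are cases of the following one, whose conditions can be checked in linear time.

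**Theorem 11.** For any $\Delta>0$ and $0<s<t$, the effect $\psi(\mathbb T,\mathbb B)$ is identifiable from averages if and only if

1. no treatment shares a district with one of its children in $\mathbb A$, and
2. no member of $\mathbb B$ shares a district with a child of $X$ in $\mathbb A\setminus\mathbb B$.

If either condition fails, the effect is not identifiable even from continuous observation. If both hold, then in each regime

$$E(Y_t)=\int y_t(w)\prod_{\mathbb D}\Big(\int q_t^{\mathbb D}(w,w')\,dw'\Big)\,dw. \tag{3}$$

In (3), $w$ consists of a path of $An(Y)$ on $[0,s]$ and a continuation of $\mathbb A$ on $(s,t]$. In the factor for $\mathbb D$, the path $w'$ continues $\mathbb D\setminus\mathbb A$. Each treatment with a child in $\mathbb D\cap\mathbb A$ moves at time $s$ to the value that this child receives, and all remaining series are frozen after $s$.

**Corollary 12.** Suppose Conditions 1 and 2 hold. Fix $\Delta$, the value sets, and constants $n,\Lambda,c>0$. Consider the compatible models with at most $n$ joint states and exit rates at most $\Lambda$, in which $p_u(w)\ge c^{k+1}$ for all $u\le t$ and all paths with $k$ single-series jumps. There is an estimator $\hat\psi$, based on a fixed number of window averages from each of $N$ independent subjects, such that $E|\hat\psi-\psi|=O(N^{-1/2})$ uniformly over this class.

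## 7 Real world example

Ferreira and Assaad (2024a) consider emissions regulation $X$, air pollution $A$, economic activity $E$ and respiratory health $Y$. Their SCG has the edges $X\rightleftarrows A$, $X\rightleftarrows E$ and $E\to A$, and an edge into $Y$ from each of the other three series. Their conditions cover the controlled effect but not the natural one.

Suppose that each series takes finitely many levels and follows Definition 1, and that cities report only yearly averages. Regulation and pollution may then respond to each other several times within one record. Since all districts are singletons, both direct effects are identifiable, even at a lag of one month.

The criteria also show which hidden factors matter.

- If fuel prices confound $A$ and $E$, both direct effects remain identifiable. The effect transmitted through the edge $X\to A$ alone does not.
- If the political climate confounds $X$ and $E$, the controlled effect is identifiable and the natural effect is not.
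- If weather confounds $A$ and $Y$, neither is identifiable, however often measurements are taken.

## 8 Conclusion

In finite-state systems, window averages identify exactly the effects that continuous observation identifies. For the effects of Definition 3, two conditions on the districts of the SCG decide which these are. For study design, this means that recording cumulative exposure between visits can identify effects that recording current status at the visits cannot.

The results have limits. Theorem 6 uses finitely many states and constant rates, and some such restriction is needed: square waves of periods $\Delta$ and $\Delta/2$ have the same averages. Its extension to continuous-valued systems is open. The constants in Theorem 7 are not explicit, and we expect them to be large when windows are long. The causal results use the initial condition in Definition 1, which can fail when follow-up starts late. Our counterexamples use four-valued series, so more effects might be identifiable when all series are known to be binary. Finally, we do not address necessity in discrete-time models with truly instantaneous edges.

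## A Proofs

### A.1 Proposition 5

On the basis $1,x,y,xy$ of functions of the state, the generator acts by

$$Q1=0,\qquad Qx=-ax-by,\qquad Qy=-ay+bx,\qquad Q(xy)=-2a\,xy.$$

Hence $e^{\Delta Q}$ depends on $b$ only through a rotation by the angle $b\Delta$. When $X$ is held at $x$, we have $\frac d{du}E(Y_u)=-aE(Y_u)+bx$. Solving from $s$ to $t$ and subtracting gives the effect. ∎

### A.2 Theorem 6

Fix an output map $f$, and let $F_i=\sum_v v_i\Pi_v$ be the diagonal matrix of its $i$-th coordinate. For a complex matrix $Q$, define matrices $K_\alpha$, $\alpha\in\mathbb N^d$, by

$$\exp\Big(\Delta Q+\sum_i\theta_iF_i\Big)=\sum_\alpha K_\alpha\frac{\theta^\alpha}{\alpha!}. \tag{4}$$

When $Q$ is a generator, the Feynman–Kac formula gives $(K_\alpha)_{ab}=E(\bar{\mathbf V}_1^{\alpha}\,1\{S_\Delta=b\}\mid S_0=a)$. By the Markov property,

$$E(\bar{\mathbf V}_1^{\alpha_1}\cdots\bar{\mathbf V}_m^{\alpha_m})=\pi K_{\alpha_1}\cdots K_{\alpha_m}\mathbf 1. \tag{5}$$

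**Lemma 13.** Let $v$ be an output value and put $G_v=\Pi_ve^{\Delta Q_v}$.

(a) $G_v$ is a limit, locally uniform in $Q$, of finite linear combinations of the $K_\alpha$ with coefficients that do not depend on $Q$.

(b) $\Pi_v$ is a polynomial in $G_v$ whose coefficients are entire functions of $Q$.

(c) $\Delta[Q,K_\alpha]=-\sum_i\alpha_i[F_i,K_{\alpha-e_i}]$, where $[A,B]=AB-BA$ and $e_i$ is the $i$-th unit vector.

*Proof.* (a) Iterating Duhamel's formula, with $Q$ as the perturbation, writes the left side of (4) as $\int e^{\theta\cdot y}K(dy)$, where

$$K(dy)_{ab}=\sum_{k\ge0}\ \sum_{a=a_0,a_1,\dots,a_k=b}Q_{a_0a_1}\cdots Q_{a_{k-1}a_k}\;\nu_{a_0\dots a_k}(dy).$$

Here $\nu_{a_0\dots a_k}$ is the image, under $u\mapsto\Delta^{-1}\sum_ju_jf(a_j)$, of the uniform measure of mass $\Delta^k/k!$ on the simplex $\{u\ge0:u_0+\dots+u_k=\Delta\}$. Thus $K_\alpha=\int y^\alpha K(dy)$.

If the $f(a_j)$ are not all equal, this affine map is non-constant on the simplex, so $\nu_{a_0\dots a_k}$ has no atom. The atom of $K$ at $v$ therefore comes from the sequences with all $f(a_j)=v$, and it equals $G_v$.

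Let $R$ exceed the diameter of the set of outputs. The polynomials $h_m(y)=(1-|y-v|^2/R^2)^m$ decrease to $1\{y=v\}$ on its convex hull. For $Q$ in a bounded set, the measures $|K_{ab}|$ are dominated by one finite measure, obtained by replacing the entries of $Q$ by a common bound. Hence $\int h_m\,dK\to G_v$ uniformly on that set.

(b) On the range of $\Pi_v$, of dimension $r$, the matrix $G_v$ has determinant $e^{\Delta\operatorname{tr}Q_v}$. The Cayley–Hamilton theorem on this block gives

$$G_v^r+c_1G_v^{r-1}+\dots+c_{r-1}G_v+(-1)^re^{\Delta\operatorname{tr}Q_v}\,\Pi_v=0$$

with entire coefficients $c_j$. Solve for $\Pi_v$.

(c) The matrix $\Delta Q+\sum_i\theta_iF_i$ commutes with its exponential. Compare the coefficients of $\theta^\alpha$. ∎

*Proof of Theorem 6.* Work on the disjoint union of the two state spaces. Let $Q$ now denote the direct sum of the two generators, and put $\ell=(\pi,-\pi')$. Let $\mathcal A$ be the unital algebra generated by the $K_\alpha$, and let $\mathcal W=\mathcal A\mathbf 1$.

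Let $\mathcal W_m$ be the span of the vectors $K_{\alpha_1}\cdots K_{\alpha_j}\mathbf 1$ with $j\le m$. Then $\mathcal W_{m+1}=\mathcal W_m+\sum_\alpha K_\alpha\mathcal W_m$, so the dimensions start at one and increase strictly until they stabilize. Hence $\mathcal W=\mathcal W_{n+n'-1}$. By (5) and the hypothesis, $\ell$ vanishes on $\mathcal W$.

The algebra $\mathcal A$ is finite-dimensional, hence closed. By Lemma 13(a) and (b), it contains every $\Pi_v$, and so every $F_i$. By (c), the derivation $[Q,\cdot]$ maps the generators of $\mathcal A$ into $\mathcal A$, so it preserves $\mathcal A$. Since $Q\mathbf 1=0$, every $B\in\mathcal A$ satisfies

$$QB\mathbf 1=[Q,B]\mathbf 1\in\mathcal W .$$

Thus $\mathcal W$ is invariant under $Q$ and every $\Pi_v$, and therefore under every $e^{uQ_v}$. By (1), $p_u(w)-p'_u(w)$ is $\ell$ applied to a vector of $\mathcal W$, so it is zero. ∎

### A.3 Theorem 7

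We use two facts about the ring $\mathcal O$ of germs of holomorphic functions at a point of a complex vector space (Hörmander, 1990, Section 6.3). It is Noetherian. Also, if holomorphic maps converge uniformly on a neighbourhood of the point and their germs lie in a submodule of $\mathcal O^r$, then the germ of the limit lies in that submodule.

Add unreachable states so that both chains have $n$ states. There are finitely many pairs of output maps, so fix one. The admissible pairs of generators form a compact subset of the space of pairs of complex matrices with zero row sums. Fix a point of this subset, and let $\mathcal O$ be the ring of germs there.

Repeat the previous proof over $\mathcal O$. Let $\mathcal A$ be the unital $\mathcal O$-algebra generated by the $K_\alpha$. It is a submodule of $\mathcal O^{2n\times2n}$, so it contains $G_v$ by Lemma 13(a), and $\Pi_v$ by (b). As before, $\mathcal W=\mathcal A\mathbf 1$ is invariant under $Q$ and the $\Pi_v$.

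Since $\mathcal O$ is Noetherian, finitely many of the vectors $K_{\alpha_1}\cdots K_{\alpha_j}\mathbf 1$ generate $\mathcal W$. Take them as the columns of a matrix $H$, with first column $\mathbf 1$. There are matrices $R$ and $R_v$ over $\mathcal O$ such that

$$QH=HR,\qquad \Pi_vH=HR_v .$$

On some neighbourhood of the point, these identities hold and $R$ and the $R_v$ are bounded. In (1), write $\mathbf 1=He_1$ and move $H$ to the left. This gives

$$p_u(w)-p'_u(w)=(\ell H)\,R_{v_0}e^{t_1R_{v_0}RR_{v_0}}\cdots R\,R_{v_k}e^{(u-t_k)R_{v_k}RR_{v_k}}\,e_1 .$$

By (5), the entries of $\ell H$ are differences of mixed moments. This proves the bound on the neighbourhood, for all initial laws. Cover the compact set by finitely many neighbourhoods and merge their lists of moments.

The paths with $k$ jumps have measure at most $C^{k+1}u^k/k!$, so summing over $k$ gives the total variation bound. ∎

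### A.4 Lemma 8

Positivity passes to $An(Y)$, because a marginal density is at least the joint density with the other series held constant.

Group the states of the series of each district $\mathbb D$ with those of the attached hidden chains. No hidden chain belongs to two groups, and $\pi$ is a tensor product over the groups. When the values outside $\mathbb D$ are fixed, the group has a generator $Q^{\mathbb D}$ depending on those values. A jump outside $\mathbb D$ acts on the group through its memory updates. This action is a stochastic matrix $J^{\mathbb D}$ that preserves values.

On the states with output $v$, the matrix $Q_v$ is the Kronecker sum of the corresponding diagonal blocks of the $Q^{\mathbb D}$. For a jump in $\mathbb D$, the block $\Pi_vQ\Pi_{v'}$ is the tensor product of the corresponding block of $Q^{\mathbb D}$ with the matrices $J^{\mathbb D'}$, $\mathbb D'\ne\mathbb D$. So (1) is a product of one factor per district. Each factor is the matrix product that gives the density of the path of $\mathbb D$ when the other series are forced.

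Now follow the factor of $\mathbb D$ as the terminal time grows. It starts at $P(\mathbf V^{\mathbb D}_0=v_0^{\mathbb D})$.

- At a jump outside $\mathbb D$ it is unchanged, since $J^{\mathbb D}\mathbf 1=\mathbf 1$.
- At a jump $e$ inside $\mathbb D$ it is the only factor that changes, so it is multiplied by $\lambda_e$.
- Between jumps its logarithmic derivative is $-\sum_{e\text{ in }\mathbb D}\lambda_e$, since $Q^{\mathbb D}\mathbf 1=0$.

Hence the factor equals (2). The matrix product is continuous in the ordered jump times, which gives the last claim. ∎

### A.5 Theorem 11: sufficiency

All parents of $\mathbb A$ lie in $\mathbb A\cup\mathbb T$. In either regime, the series of $\mathbb A$ and the hidden chains therefore evolve autonomously after $s$. The tensor factorization of A.4 applies before $s$, to the memory updates at $s$, and to this smaller system after $s$. So the density of the path $w$ in (3) is a product over districts. The factor for $\mathbb D$ is the density of its part of $w$ when it is driven by the rest of $w$ and by the assigned values.

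By Condition 1, every treatment with a child in $\mathbb D\cap\mathbb A$ lies outside $\mathbb D$. By Condition 2, it sends the same value to all such children. The inputs received by $\mathbb D\cap\mathbb A$ are therefore produced by a single forced path of the series outside $\mathbb D$, namely the one described after (3).

Under that forcing, the path of $\mathbb D$ has density $q_t^{\mathbb D}$ by Lemma 8. No series in $\mathbb D\setminus\mathbb A$ is a parent of a series in $\mathbb D\cap\mathbb A$, so its evolution after $s$ does not affect them. Integrating out this evolution gives the required factor, which proves (3). By Theorem 6 and (2), the right side of (3) is determined by the law of the averages. ∎

### A.6 Theorem 11: necessity

We construct two positive models with the same continuous-time law and different effects. There is a simple path $W_0\leftrightarrow\dots\leftrightarrow W_k$ in $An(Y)$, with $k\geq1$, of one of two kinds.

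- **Case 1 (Condition 1 fails).** $W_0=Z$ is a treatment and $W_k=C$ is a child of $Z$ in $\mathbb A$. Put $B=C$ if $C\in\mathbb B$, and otherwise choose any $B\in\mathbb B$.
- **Case 2 (Condition 2 fails).** $W_0=B\in\mathbb B$ and $W_k=C$ is a child of $X$ in $\mathbb A\setminus\mathbb B$. Put $Z=X$.

Choose a tree $T_1$ in $\mathcal G$, directed towards $Y$, that consists of $Y$ and of paths to $Y$ from $W_1,\dots,W_{k-1}$. Choose a tree $T_2$ inside $\mathbb A$, directed towards $Y$, that consists of paths from $B$ and $C$. Both exist: give each vertex one fixed successor on a shortest path to $Y$.

**Values.** Every series has four values, labelled by a *sign* in $\{\pm1\}$ and a *tag* in $\{1,2\}$. The numerical value of $Y$ is its sign times its tag. All assigned values have tag 1, and $x$ and $x'$ have opposite signs. Choose the labels so that, in the active regime, $C$ receives from $Z$ a value of sign $+1$. Let $\sigma$ be the sign label of $x'$.

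**Dynamics.** Initial values are independent and uniform. Each series jumps at the rings of its own rate-one Poisson clock. At a ring it draws a sign, and moves to a uniformly chosen value of that sign other than its current value. Write $\alpha_V$ and $\beta_V$ for the first two signs drawn by $V$.

The memory of a series counts its own jumps up to two, and stores the destinations of the first two jumps of each parent. A change forced at time $s$ is stored like any other jump. Write $\hat\alpha_V$ and $\hat\beta_V$ for the stored signs of a parent $V$, read as $0$ while absent. If $V$ is a treatment, $\hat\beta_V$ is also read as $0$ unless the first stored destination has tag 2.

Attach independent fair signs $U_j$, constant in time, to the edges $W_{j-1}\leftrightarrow W_j$. Put $g_j=U_jU_{j+1}$ for $0<j<k$.

A sign *drawn with factor* $m\in\{-1,0,1\}$ equals $\varepsilon m$ if $m\neq0$, and $\phi$ if $m=0$. Here $\varepsilon$ and $\phi$ are fresh independent signs with means $1/2$ and $0$. The rules are as follows.

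- For $V\in T_1$, the factor of $\alpha_V$ is the product of $\hat\alpha$ over the immediate predecessors of $V$ in $T_1$. It is further multiplied by $g_j$ if $V=W_j$ with $0<j<k$.
- For $V\in T_2$, the factor of $\beta_V$ is the product of $\hat\beta$ over the immediate predecessors of $V$ in $T_2$. It is further multiplied by $\alpha_Y$ if $V=Y$, by $U_k1\{\hat\beta_Z=1\}$ if $V=C$, and by $1\{\hat\beta_X=\sigma\}$ if $V=B$.
- All other signs are fresh and fair, except as stated next.

**The two models in Case 1.** Set $\beta_Z=U_1$. This defines $\mathcal M_1$. The model $\mathcal M_2$ is the same, except that $W_1$ uses the constant $1$ in place of $U_1$.

Without intervention, $C$ uses its hidden sign only when $\beta_Z=U_1=1$. If $k=1$, the two models therefore produce the same path from the same noise. If $k\ge2$, run $\mathcal M_2$ with the hidden signs $(U_1,U_1U_2,\dots,U_1U_k)$, which are again independent and fair. Every $g_j$, and the factor used by $C$, is then as in $\mathcal M_1$. So the observed laws agree.

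**The two models in Case 2.** For $\eta=\pm1$, obtain $\mathcal M_\eta$ by multiplying the factor of $\beta_B$ by $\eta U_1$. Here $\sigma=-1$.

Fix an observed path. Unless it has $\beta_X=-1$, the factor of $\beta_B$ is zero and the density does not involve $\eta$. If it has $\beta_X=-1$, the factor of $\beta_C$ is zero, and the hidden signs enter only through the $g_j$ and $\eta U_1$. Negating all the $U_j$ then exchanges the two models. So the observed laws agree.

**Positivity.** Given the hidden signs, every jump has rate at least $1/8$, except the second jump of $Z$ in Case 1. That jump has positive rate for one value of $U_1$. So all four models satisfy Assumption 2.

**The mean outcome.** Fix a regime. No mechanism reads the tag of $Y$, and the dynamics are symmetric in its two tags. So $E(Y_t)$ is $3/2$ times the mean sign of $Y_t$. The events that $Y$ jumps zero times, or at least three times, by time $t$ contribute zero. The contribution of exactly one jump is the same in the two models, because first signs depend on the hidden signs only through the $g_j$, which are independent and fair in each model. It remains to treat exactly two jumps, when the sign is $\beta_Y$.

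Let $\mathcal F$ be generated by:

- the clocks and $U_1$;
- the initial values of the treatments that do not jump before $s$;
- the first tags and second signs that treatments draw before $s$.

The $g_j$, and the noises $\varepsilon,\phi$ used in the two trees, are mutually independent and independent of $\mathcal F$. Indeed, $U_1,g_1,\dots,g_{k-1}$ are independent fair signs in every model. Moreover, first signs drawn before $s$ do not depend on any tag, so by symmetry the first tags are independent and fair given the hidden signs and the sign noises.

Expand $\beta_Y$ recursively along the two trees. Stop a branch when a factor is zero, or when a stored first sign comes from a forced change. The places where the expansion stops are determined by $\mathcal F$. In particular, a treatment that jumps exactly once before $s$, to tag 2, always shows its assigned value as a second jump at time $s$.

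Let $\kappa$ be the product of all the hidden factors in the two trees. It telescopes to

$$\kappa=U_1\ \text{ in }\mathcal M_1,\qquad\kappa=1\ \text{ in }\mathcal M_2,\qquad\kappa=\eta\ \text{ in }\mathcal M_\eta .$$

There are three possibilities.

- A zero factor is met. Then $\beta_Y$ contains an independent fair sign $\phi$, and its conditional mean given $\mathcal F$ is zero.
- No zero factor is met, but a forced first sign is. Every vertex of $T_1$ other than $Y$ lies on the path from some $W_j$ with $0<j<k$, so a nonempty set $I$ of the factors $g_j$ is cut off. Then $\beta_Y$ is an $\mathcal F$-measurable sign, times $\prod_{j\in I}g_j$, times noises $\varepsilon$. Its conditional mean is again zero.
- The expansion is complete. Then $\beta_Y$ is $\kappa$ times $r=|T_1|+|T_2|$ independent noises $\varepsilon$, and its conditional mean is $2^{-r}\kappa$.

Let $\Omega_{\rm act}$ and $\Omega_{\rm ref}$ be the events, in the two regimes, that $Y$ jumps exactly twice by time $t$ and the expansion is complete. They lie in $\mathcal F$ and are the same in the two models. With a constant $c_0$ common to the two models,

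$$\psi=c_0+\tfrac32\,2^{-r}\,E\big[\kappa\,(1_{\Omega_{\rm act}}-1_{\Omega_{\rm ref}})\big]. \tag{6}$$

On $\Omega_{\rm ref}$, the series $B$ reads $\hat\beta_X=\sigma$, although $x$ has sign $-\sigma$. So $X$ jumped twice before $s$, and the two regimes leave the same records. Hence $\Omega_{\rm ref}\subseteq\Omega_{\rm act}$.

Finally, consider the event on which:

- $U_1=-1$;
- every series jumps exactly once before $s$, in an order compatible with $T_1$;
- every treatment lands on tag 2;
- every series of $T_2$ jumps exactly once in $(s,t]$, in an order compatible with $T_2$.

It has positive probability and lies in $\Omega_{\rm act}\setminus\Omega_{\rm ref}$. By (6), $\psi(\mathcal M_2)>\psi(\mathcal M_1)$ in Case 1, and the effect is strictly larger for $\eta=1$ than for $\eta=-1$ in Case 2. ∎

### A.7 Theorems 9 and 10

For the $CDE$, we have $\mathbb A=\mathbb B=\{Y\}$. Condition 2 is vacuous, and Condition 1 says that $Pa(Y)\cap Dis(Y)=\emptyset$. In (3), the inner integral of every district other than $Dis(Y)$ equals $q_s^{\mathbb D}(w)$. The formula then follows from $p_s=\prod_{\mathbb D}q_s^{\mathbb D}$.

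For the $NDE$, the children of $X$ in $\mathbb A$ are $\mathbb M\cup\{Y\}$, and $\mathbb B=\{Y\}$. Conditions 1 and 2 become the two stated conditions. ∎

### A.8 Corollary 12

Apply Theorem 7 to $An(Y)$, and take two models of the class whose listed moments differ by at most $\delta$. Below, $C$ depends only on the class and on $t$, and may change from one use to the next.

Intensities are averages of jump rates, so they are at most $\Lambda$. Theorem 7 and the lower bound on $p$ give $|\lambda_e-\lambda'_e|\le C^{k+1}\delta$ along paths with at most $k$ jumps. By (2), such paths satisfy

$$q_t^{\mathbb D}\le C^{k+1},\qquad |q_t^{\mathbb D}-q_t'^{\,\mathbb D}|\le C^{k+1}\delta .$$

These bounds extend by continuity to simultaneous forced jumps. Insert them in (3). Since the paths with $k$ jumps have measure at most $C^{k+1}/k!$, all sums converge and $|\psi-\psi'|\le C\delta$.

The averages are bounded, so the empirical versions of the listed moments have expected maximal error $O(N^{-1/2})$. Fix a countable subclass whose moment vectors are dense among those of the class. Choose from it a model whose distance to the empirical moments is within $1/N$ of the infimum, and let $\hat\psi$ be its effect. Its moments differ from the true ones by at most twice the empirical error plus $1/N$, which gives the rate. ∎
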